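# Leader Selection with Uncertain Dwell Times: A Cycle-Mean Law for Slow Switching and an Exact Submodular Metric for Strongly Coupled Cyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few leaders make a high-order linear multi-agent network track a reference signal when every topology may be unstable and each dwell time is known only to lie in a topology-dependent window of positive length. The leaders may use any causal law, with knowledge of the model and the full state. First, for arbitrary directed topologies and switching rules given by a graph, we determine the best growth exponent per switch up to an error logarithmic in the dwell time. It is a minimum of maximum cycle means over finitely many graphs, and the formula holds for every switched linear control system. Its sign, when nonzero, decides tracking under sufficiently slow switching. Second, for exponentially unstable agents, a cyclic order of topologies and sufficiently strong coupling, tracking is possible if and only if an explicit submodular function is saturated, apart from finitely many critical values of the cycle length. In this regime a greedy algorithm is within a factor $1+\ln N$ of the true minimum for $N$ agents, and the logarithmic order is optimal unless P = NP. Finally, we solve a slowly switching ring, where the minimum jumps from $1$ to $N/4$ to $N/3$.

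**Index Terms.** Leader selection, multi-agent networks, switching topologies, dwell time, submodular optimization.

## I. INTRODUCTION

In a leader-follower multi-agent network, a few agents receive a reference signal and the others learn it through their neighbors. Leaders are costly, so one wants the smallest set that achieves tracking. For a fixed topology there are three established approaches: graph-theoretic methods [2], convex relaxation [3], and greedy or submodular methods [4], [5].

Under switching, the answer depends on what is known about the switching times. Controllability results let the controller choose the switching signal [6] or know it in advance [7]. Often only a topology-dependent dwell time (TDDT) window is known. Slow switching preserves stability when every mode is stable [8], but unstable modes require upper bounds on the dwell time as well [9]. For such windows there are sufficient matrix inequalities [9], converse Lyapunov theorems [10], [11], and, in discrete time, a convergent hierarchy of tests [12]. For a given leader placement, [13] gives a sufficient condition for exponentially unstable agents to track over jointly connected graphs.

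Chen, He, Tang and Zhang [1] posed the problem of selecting a minimum leader set for given TDDT windows when all modes may be unstable. Their metric measures, one topology at a time, the distance from certain eigenvectors to the controllable subspace. Their optimality bound therefore refers to a sufficient condition, and they observe that it misses the joint effect of the topologies. Their simulations also suggest that the number of leaders grows with the dwell time, and that eligible dwell times must be in suitable proportion.

This paper gives matching necessary and sufficient conditions in two regimes, and explains both observations for unrestricted leader laws. The contributions are as follows.

- **Slow switching (Theorem 1).** For any switched linear control system with windows of positive length, the optimal exponent per switch is a min-max cycle mean $\chi$, up to a term logarithmic in the dwell time. No mode has to be stabilizable, and no genericity is assumed. To our knowledge, this is the first finite formula for that exponent.
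- **An exact metric (Theorem 2).** For exponentially unstable agents, a cyclic order and strong coupling, feasibility at noncritical windows is equivalent to saturating one submodular function. This function couples all topologies.
- **A tight optimality bound (Theorem 3).** In the same regime, greedy selection is within $1+\ln N$ of the minimum over all causal laws. No polynomial-time algorithm improves the order unless P = NP.

Our lower bounds apply to every causal law, including the static gains of [1]. Our upper bounds use linear laws that are restarted at each switch and read the full state. For undirected networks with reversible switching rules, the leaders' own errors suffice.

Several ideas come from elsewhere. Cycle ratios give sufficient dwell times for uncontrolled systems in [14]. Fixed-time and arbitrarily fast stabilization of discrete-time switched systems is treated in [15], and part (c) of Theorem 1 is a counterpart for windows. We use controlled and almost invariant subspaces [16], [17]. We also adapt value iteration and eigenvector arguments from mean-payoff games and nonlinear Perron–Frobenius theory [18], [19].

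Section II gives preliminaries and Section III describes the problem. Section IV contains the main results, Section V solves an example, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We write $|x|$ for the Euclidean norm, $|S|$ for cardinality, $\mathbf e_i$ for a unit vector, and $M^{-1}U$ for the preimage of a subspace $U$. The constant $K$ may change from line to line. Seminorms on $\mathbb R^N$ with the same kernel are equivalent. Hence, for fixed $U,W,M$,

$$
\operatorname{dist}(x,U\cap W)\le K\big(\operatorname{dist}(x,U)+\operatorname{dist}(x,W)\big),\qquad
\operatorname{dist}(x,M^{-1}U)\le K\operatorname{dist}(Mx,U). \tag{1}
$$

### B. Algebraic Graph Theory

The agents form the set $\Omega=\{1,\dots,N\}$. A topology is a weighted digraph with Laplacian $L=[l_{ij}]$. For $i\ne j$, $-l_{ij}\ge0$ is the weight with which $i$ listens to $j$, and each row sums to zero. The eigenvalue $0$ is semisimple, and all other eigenvalues have positive real part. Thus $P=\lim_{t\to\infty}e^{-tL}$ is the spectral projection onto $\ker L$. It is a stochastic matrix.

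### C. Controlled Invariant Subspaces

A *trajectory* of mode $p$ is a solution of $\dot z=\mathcal A_pz+B_pu$ in $\mathbb R^N$ with a locally integrable input. Let $\mathcal C_p$ be the controllable subspace. For a subspace $W$, let $\mathcal V_p(W)$ be the set of initial states of trajectories that stay in $W$. We use two standard facts [16].

- $\mathcal V_p(W)=W_N$, where $W_0=W$ and $W_{j+1}=W\cap\mathcal A_p^{-1}(W_j+\operatorname{im}B_p)$.
- $\mathcal V_p(W)$ is invariant under $\mathcal A_p+B_pF$ for some $F$.

Define

$$
\Pi_p(W)=\mathcal V_p(W)+\mathcal C_p .
$$

This subspace is $\mathcal A_p$-invariant, increases with $W$, and lies in $W+\mathcal C_p$. It does not change if $\mathcal A_p$ is shifted by a multiple of $I$ or multiplied by a positive number.

Let $R_p$ be the set of real parts of eigenvalues of $\mathcal A_p$. For $r\in R_p$, let $E_{p,r}$ be the spectral projection for the eigenvalues with real part $r$.

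### D. Submodularity

A set function $f$ is submodular if $f(S\cup\{i\})-f(S)$ is nonincreasing in $S$ for $i\notin S$. The dimension of a sum of subspaces indexed by $S$ is an example.

Wolsey's theorem [20] concerns integer-valued, nondecreasing, submodular $f$ with $f(\varnothing)=0$ and $f(\Omega)\ge1$. It states that the greedy rule reaches the value $f(\Omega)$ with at most $1+\ln f(\Omega)$ times the minimum number of elements.

## III. PROBLEM DESCRIPTION

### A. Dynamics

There are $m\ge2$ topologies, with Laplacians $L_p$. A *switching graph* lists the allowed transitions $p\to q$ with $q\ne p$, and each $p$ has a successor. Topology $p$ has a window $[\tau_p^-,\tau_p^+]$ with $0<\tau_p^-<\tau_p^+<\infty$.

A signal $\sigma$ with switching instants $0=t_0<t_1<\cdots$ is *admissible* if it follows the switching graph and each dwell time lies in the window of the active topology. It may start in any topology.

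Given a leader set $S$ and a coupling strength $c>0$, the agents obey

$$
\dot x_i=Ax_i-c\sum_{j}l_{ij}^{\sigma(t)}x_j+v_i,\qquad v_i=0\ \text{ for } i\notin S, \tag{2}
$$

where $x_i\in\mathbb R^n$. The reference satisfies $\dot x^*=Ax^*$, and the errors are $\epsilon_i=x_i-x^*$. The model of [1] has $c=1$, unit weights and $v_i=-K_\sigma\epsilon_i$.

### B. Minimal Leader Selection for Tracking

A *causal law* assigns a locally integrable input to each initial state and admissible signal. Signals that agree on $[0,t)$ must receive the same input on $[0,t)$.

We call $S$ *feasible* if some causal law gives $\epsilon_i(t)\to0$ for all agents, initial states and admissible signals. The problem is to find

$$
k^*=\min\{|S|:S\text{ is feasible}\}.
$$

Let $a$ be the largest real part of an eigenvalue of $A$, and let $B$ have the columns $\mathbf e_i$, $i\in S$. Consider

$$
\dot z=\mathcal A_{\sigma}z+B_{\sigma}u,\qquad z\in\mathbb R^N, \tag{3}
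$$

with $\mathcal A_p=aI-cL_p$ and $B_p=B$. A *sampled linear law* is $u(t)=F_{\sigma(t)}(t-t_k)z(t_k)$ on $[t_k,t_{k+1})$, with bounded piecewise continuous matrices $F_p(\cdot)$.

**Lemma 1.** *If a sampled linear law makes (3) exponentially stable, uniformly over admissible signals, then $S$ is feasible. If from some initial state no causal law gives $z\to0$ for all admissible signals, then $S$ is infeasible.*

*Proof.* Let $X$ have the rows $\epsilon_i^\top$, and let $\Upsilon$ have the rows $v_i^\top$, $i\in S$. Then $\dot X=XA^\top-cL_\sigma X+B\Upsilon$. Each column of $Xe^{(aI-A^\top)t}$ solves (3) with a freely assignable input. Since $e^{(A^\top-aI)t}$ grows at most polynomially, the first claim follows.

For the second, take $A^\top\zeta=(a+\mathrm ib)\zeta$ with $\operatorname{Re}\zeta\ne0$. Then $z=\operatorname{Re}(e^{-\mathrm ibt}X\zeta)$ solves (3) with a causal input. Its initial state can be prescribed, and it tends to zero whenever $X$ does. ∎

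## IV. THE LEADER SELECTION METHOD

### A. The Condition for Tracking

In this subsection, the pairs $(\mathcal A_p,B_p)$ in (3) are arbitrary. Intersections over $q$ range over the successors of $p$. Put

$$
w_p(r)=\max\{r\tau_p^-,\,r\tau_p^+\},\qquad r\in R_p .
$$

**Definition 1.** A *plan* consists of a complete flag $0=U_p^0\subset\cdots\subset U_p^N=\mathbb R^N$ for each $p$, together with indices $j_q=j_q(p,i,r)\in\{0,\dots,N\}$, such that

$$
E_{p,r}U_p^i\subseteq\Pi_p\Big(\bigcap_qU_q^{j_q}\Big)\qquad\text{for all }p,\ 1\le i\le N,\ r\in R_p .
$$

Its graph has the nodes $(p,i)$, $1\le i\le N$. Whenever $j_q(p,i,r)\ge1$, there is an arc $(p,i)\to(q,j_q)$ with label $r$ and weight $w_p(r)$. Define

$$
\chi=\min_{\text{plans}}\ \max_{\text{cycles}}\ \frac{\text{total weight of the cycle}}{\text{number of its arcs}}, \tag{4}
$$

where an acyclic graph has value $-\infty$.

A plan says in which subspace each spectral component of the state will be held while the controller waits for the next switch. Taking every $j_q=N$ always gives a plan. Only finitely many labeled graphs occur, and they do not depend on the windows.

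**Theorem 1.** *Fix the pairs $(\mathcal A_p,B_p)$, the switching graph and $h>0$. There is a constant $K_0$ with the following property. Take any windows with $\tau_p^-\ge h$ and $\tau_p^+-\tau_p^-\ge h$, and set*

$$
\bar\tau=\max_p\tau_p^+,\qquad\Delta=K_0+(N-1)\ln(1+\bar\tau).
$$

*Then, for some $M>0$:*

*(a) If $\chi>-\infty$, a sampled linear law gives $|z(t)|\le Me^{k(\chi+\Delta)}|z(0)|$ on $[t_k,t_{k+1}]$, for all $k$ and all admissible signals.*

*(b) If $\chi>-\infty$, there is an initial state such that, for every causal law, some admissible signal gives $|z(t_k)|\ge M^{-1}e^{k(\chi-\Delta)}$ for all $k$.*

*(c) If $\chi=-\infty$, a sampled linear law gives $z(t)=0$ for $t\ge t_{mN}$, for all admissible signals.*

The proof needs two lemmas. The first shows that $\Pi_p(W)$ describes what can be held in $W$ throughout a window, even with unbounded inputs.

**Lemma 2.** *For each $p$, subspace $W$ and $h>0$, there is $K$ such that:*

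*(i) Every trajectory satisfies $\operatorname{dist}(z(0),\Pi_p(W))\le K\max_{0\le s\le h}\operatorname{dist}(z(s),W)$.*

*(ii) Every $y\in\operatorname{im}E_{p,r}\cap\Pi_p(W)$ starts a trajectory, with piecewise continuous input, that lies in $W$ for $t\ge h$ and satisfies $|z(t)|\le K(1+t)^{N-1}e^{rt}|y|$ for $t\ge0$.*

*Proof.* See Appendix A. ∎

The second lemma gives certificates for both sides of (4). A *filtration* $V$ is a family of subspaces $V_p(\ell)$, nondecreasing in $\ell\in\mathbb R$ and equal to $\mathbb R^N$ for large $\ell$. It is *bounded* if it is also right-continuous and equal to $0$ for very negative $\ell$. Inclusions and sums are taken level by level. For $\gamma\in\mathbb R$, define the monotone operator

$$
(\mathcal T_\gamma V)_p(\ell)=\Big\{x:\ E_{p,r}x\in\Pi_p\Big(\bigcap_qV_q\big(\ell+\gamma-w_p(r)\big)\Big)\ \text{ for all }r\in R_p\Big\}.
$$

Let $V^0_p(\ell)$ be $0$ for $\ell<0$ and $\mathbb R^N$ otherwise. Set

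$$
V^k=\mathcal T_0^kV^0,\qquad
\phi_k=\inf\{\ell:V_p^k(\ell)=\mathbb R^N\ \text{for all }p\},\qquad
\omega=\max_{p,r}|w_p(r)|.
$$

Finally, define an increasing chain by $D_p^0=0$ and $D_p^{k+1}=\Pi_p(\bigcap_qD_q^k)$.

**Lemma 3.**

*(i) For real $\gamma$, $\chi\le\gamma$ if and only if some bounded filtration satisfies $V\subseteq\mathcal T_\gamma V$.*

*(ii) If $\chi>-\infty$, then $k\chi\le\phi_k\le k\chi+2mN\omega$ for $k\ge1$. If $\chi=-\infty$, then $D_p^k=\mathbb R^N$ and $\phi_k=-\infty$ for $k\ge mN$.*

*(iii) If $\chi>-\infty$, some filtration satisfies $\mathcal T_\chi V=V$ and $V_p(\ell)\ne\mathbb R^N$ for some $p,\ell$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* **Step 1: finitely many subspaces suffice.** For a tuple of complete flags $(U_p^i)$, consider the subspaces

$$
\Big\{x:\ E_{p,r}x\in\Pi_p\Big(\bigcap_qU_q^{j(q,r)}\Big)\ \text{ for all }r\Big\},
$$

over all $p$ and all index arrays $j$. The *type* of the tuple records which $U_p^i$ contain, and which are contained in, each of these subspaces. There are finitely many types, and they do not depend on the windows. Fix one representative of each.

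Any filtration can be written as $V_p(\ell)=U_p^{\dim V_p(\ell)}$ for some tuple of flags. Replace the tuple by its representative and keep the dimensions. This preserves both $V\subseteq\mathcal T_\gamma V$ and $\mathcal T_\gamma V\subseteq V$. We may therefore assume that all filtrations below use the representatives. The constants in (1) and Lemma 2 are then independent of the windows.

To a filtration we attach the seminorms

$$
\nu_p(x)=\sup_\ell\,e^{\ell}\operatorname{dist}(x,V_p(\ell)).
$$

They are finite, and they are norms if $V$ is bounded. If $y\in V_p(\ell)$, then $\nu_p(y)\le e^\ell|y|$. Write $\Gamma=(1+\bar\tau)^{N-1}$.

**Step 2: proof of (a).** By Lemma 3(i), take a bounded $V\subseteq\mathcal T_\chi V$. Fix $p$ and an orthonormal basis $b_1,\dots,b_N$ adapted to its flag. Let $\ell_i$ be the least level with $b_i\in V_p(\ell_i)$. Since $b_i\perp V_p(\ell)$ for $\ell<\ell_i$,

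$$
e^{\ell_i}|b_i^\top x|\le\nu_p(x). \tag{5}
$$

We have $E_{p,r}b_i\in\Pi_p(W)$ for $W=\bigcap_qV_q(\ell_i+\chi-w_p(r))$. Lemma 2(ii) gives a trajectory $z_{i,r}$ from $E_{p,r}b_i$. Throughout the window it lies in $W$ and has norm at most $K\Gamma e^{w_p(r)}$. Thus $\nu_q(z_{i,r}(t))\le K\Gamma e^{\ell_i+\chi}$ for every successor $q$ and every $t$ in the window.

From the state $x$, follow the trajectory $z=\sum_{i,r}(b_i^\top x)z_{i,r}$. This is a sampled linear law. By (5),

$$
\nu_q(z(t))\le K\Gamma e^\chi\nu_p(x)
$$

throughout the window. Iteration proves (a).

**Step 3: proof of (b).** Take $V=\mathcal T_\chi V$ from Lemma 3(iii). Let $z$ be any trajectory of mode $p$ from $x$. Let $\mu$ be the maximum of $\nu_q(z(t))$ over successors $q$ and times $t\in[\tau_p^-,\tau_p^+]$. We claim that

$$
\nu_p(x)\le K\Gamma e^{-\chi}\mu. \tag{6}
$$

Fix $\ell$ and put $W_r=\bigcap_qV_q(\ell+\chi-w_p(r))$. By (1), throughout the window,

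$$
\operatorname{dist}(z(t),W_r)\le K\mu e^{w_p(r)-\ell-\chi}.
$$

Let $s_r=\tau_p^+-h$ if $r\ge0$, and $s_r=\tau_p^-$ otherwise. Then $[s_r,s_r+h]$ lies in the window and $|w_p(r)-rs_r|\le|r|h$. Apply Lemma 2(i) on this interval. Since $z(s_r)-e^{s_r\mathcal A_p}x\in\mathcal C_p$, there is $y_r\in\Pi_p(W_r)$ with

$$
|e^{s_r\mathcal A_p}x-y_r|\le K\mu e^{w_p(r)-\ell-\chi}.
$$

Each $\Pi_p(W_r)$ is $\mathcal A_p$-invariant. Hence $y=\sum_rE_{p,r}e^{-s_r\mathcal A_p}y_r$ belongs to $(\mathcal T_\chi V)_p(\ell)=V_p(\ell)$. Moreover,

$$
x-y=\sum_rE_{p,r}e^{-s_r\mathcal A_p}\big(e^{s_r\mathcal A_p}x-y_r\big),\qquad
\|E_{p,r}e^{-s_r\mathcal A_p}\|\le K\Gamma e^{-rs_r}.
$$

So $e^\ell|x-y|\le K\Gamma e^{-\chi}\mu$, which proves (6).

Start in a topology $p$ with $\nu_p(z(0))>0$. At each switching instant, consider the trajectory that the law would produce if the active topology lasted as long as allowed. Switch at a time, and to a successor, that attain $\mu$. By causality, this choice does not alter the trajectory before the switch. By (6), the seminorm is multiplied by at least $e^{\chi-\Delta}$ at every switch. This proves (b).

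**Step 4: proof of (c).** By Lemma 3(ii), $D_p^{mN}=\mathbb R^N$. Choose a basis adapted to the chain $D_p^k$. For a basis vector that first appears in $D_p^k$, apply Lemma 2(ii) to its spectral components with $W=\bigcap_qD_q^{k-1}$. The resulting law gives $z(t_k)\in D_{\sigma(t_k)}^{mN-k}$ for $k\le mN$. ∎

The next corollary makes the proportion relation observed in [1] precise.

**Corollary 1.** *Multiply all windows of the network (2) by $T$. For all sufficiently large $T$, the set $S$ is feasible if $\chi<0$ and infeasible if $\chi>0$. The window vectors with $\chi<0$ form a finite union of open polyhedral cones.*

*Proof.* Scaling multiplies $\chi$ by $T$, while $\Delta=O(\ln T)$. Apply Theorem 1 and Lemma 1. Each cycle mean in (4) is linear in the window vector. ∎

**Corollary 2.** *Let $y\ne0$ be orthogonal to $\mathcal C_p$ for every $p$ on a cycle of the switching graph. Then $\chi$ is at least the average, over that cycle, of*

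$$
\omega_p(y)=\min\{w_p(r):E_{p,r}^\top y\ne0\}.
$$

*Proof.* Let $p\to q$ be on the cycle and suppose $y\perp V_q(\ell)$. Since $\Pi_p(W)\subseteq W+\mathcal C_p$, we get $y\perp(\mathcal T_0V)_p(\ell+\omega_p(y))$. Iterating from $V^0$ around a cycle of length $s$ gives $\phi_{ks}\ge k\sum_p\omega_p(y)$. Now use Lemma 3(ii). ∎

**Remark 1.** No search over plans is needed. Each $V_p^k$ has at most $N$ jumps, and every jump of $V_p^{k+1}$ is a jump of some $V_q^k$ plus a weight. By Lemma 3(ii), $\lceil2mN/\varepsilon\rceil$ iterations, with $0<\varepsilon\le1$, give $\chi$ within $\varepsilon\omega$ or detect $\chi=-\infty$. Given the spectral projections, this takes polynomially many exact subspace operations.

### B. A Metric for Leader Selection

We return to the network. Assume $a>0$ and the cyclic order $1\to2\to\cdots\to m\to1$, with indices taken modulo $m$. Any network with two topologies has this order. Put

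$$
P_p=\lim_{t\to\infty}e^{-tL_p},\qquad\Psi=P_m\cdots P_1,\qquad\theta=\exp\Big(-a\sum_p\tau_p^+\Big).
$$

Let $\mathcal C_p(S)$ be the controllable subspace of $(L_p,B)$. Define the $\Psi$-invariant subspace

$$
\mathcal R(S)=\sum_{j=0}^{N-1}\sum_{p=1}^m\Psi^jP_m\cdots P_{p+1}\,\mathcal C_p(S),
$$

where the product is $I$ for $p=m$. The metric is

$$
f(S)=\text{number of eigenvalues of }\Psi|_{\mathcal R(S)}\text{ with modulus greater than }\theta, \tag{7}
$$

counted with multiplicity. Let $Q$ be the spectral projection of $\Psi$ for the eigenvalues of modulus greater than $\theta$, and let $d=\operatorname{rank}Q$. Then

$$
f(S)=\dim\sum_{i\in S}Q\,\mathcal R(\{i\}).
$$

Thus $f$ is nondecreasing and submodular, and $f(\Omega)=d\ge1$. Also, $f(S)=d$ if and only if $\mathcal R(S)+\ker Q=\mathbb R^N$.

**Theorem 2.** *Assume $a>0$ and a cyclic order. In each of the following cases, a set $S$ is feasible if and only if $f(S)=d$.*

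*(a) The windows are fixed, no eigenvalue of $\Psi$ has modulus $\theta$, and $c$ is sufficiently large.*

*(b) The coupling is fixed and $c\lambda\min_p\tau_p^->mNa\max_p\tau_p^+$, where $\lambda$ is the least real part of a nonzero eigenvalue of the $L_p$. All windows are then multiplied by a sufficiently large factor, and $\theta$ is computed from the scaled windows.*

Sufficiency is not a routine controllability statement. The switching time is unknown, so the leaders cannot steer the state to a chosen point at the switch. The following lemma shows that they can still gain one dimension at a time.

**Lemma 4.** *For every subspace $W$, the subspace $Y=P_p^{-1}\Pi_p(W)$ contains $P_p^{-1}W$. If $\mathcal C_p\not\subseteq W$, then $\operatorname{codim}Y<\operatorname{codim}W$.*

*Proof.* We may use the pair $(-L_p,B)$. Vectors in $\ker L_p$ are equilibria, so $W\cap\ker L_p\subseteq\mathcal V_p(W)$. This gives the first claim.

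Suppose $\mathcal C_p\not\subseteq W$. For some column $b$ of $B$, the function $\xi(s)=s(sI+L_p)^{-1}b$ does not take all its values in $W$. It takes values in $\mathcal C_p$. It is analytic at $0$ because the zero eigenvalue is semisimple. Let $j$ be the least index with $g=\xi^{(j)}(0)\notin W$.

For each small $s$, the function $e^{st}\xi(s)$ is a trajectory with input $se^{st}$ at the leader $b$. Differentiating $j$ times at $s=0$ gives the trajectory

$$
\zeta(t)=\sum_{i=0}^j\binom ji t^{j-i}\xi^{(i)}(0)\in g+W,\qquad\zeta(0)=g\in\mathcal C_p .
$$

If $x\in\ker L_p$ lies in $\beta g+W$, then $x-\beta\zeta(t)$ is a trajectory in $W$. Hence $x\in\Pi_p(W)$. So $Y\supseteq P_p^{-1}(W+\mathbb Rg)$, whose codimension is less than that of $W$. ∎

*Proof of Theorem 2.* There are finitely many sets $S$, so we treat one at a time.

**Step 1: necessity.** Suppose $f(S)<d$. Then $\mathcal R(S)+\ker Q$ is a proper $\Psi$-invariant subspace. So there is a complex row vector $y\ne0$ with

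$$
y\Psi=\mu y,\qquad|\mu|>\theta,\qquad y\,\mathcal R(S)=0. \tag{8}
$$

Put $y_{m+1}=y$ and $y_p=y_{p+1}P_p$, so that $y_1=\mu y$. The vector $y_{p+1}$ annihilates $\mathcal C_p$. Every trajectory of mode $p$ therefore satisfies

$$
y_{p+1}z(t)=e^{at}y_{p+1}e^{-ctL_p}z(0).
$$

For $H>0$, let $\psi$ be the characteristic polynomial of $e^{-HL_p}-P_p$. This matrix has spectral radius below one, so $\psi(1)\ne0$. The Cayley–Hamilton theorem, applied on $\ker P_p$, gives $\psi(e^{-HL_p})=\psi(1)P_p$. Hence

$$
P_p=\sum_{j=0}^N\kappa_{p,j}e^{-jHL_p},
$$

where $\kappa_{p,j}$ are the coefficients of $\psi/\psi(1)$. As $H\to\infty$, $\psi(s)\to s^N$, so $\kappa_p:=\sum_j|\kappa_{p,j}|\to1$.

Let $s_j=\tau_p^+-(N-j)H/c$, and suppose these times lie in the window. Multiplying the last identity by $e^{-cs_0L_p}$ gives

$$
y_pz(0)=\sum_j\kappa_{p,j}e^{-as_j}y_{p+1}z(s_j).
$$

For some $j$, therefore, $|y_{p+1}z(s_j)|\ge e^{as_0}|y_pz(0)|/\kappa_p$. Switch at that time, as in Step 3 of Theorem 1. Each full cycle then multiplies $|yz|$ by at least

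$$
\frac{|\mu|}{\theta}\cdot\frac{e^{-amNH/c}}{\kappa_1\cdots\kappa_m}.
$$

In case (a), choose $H$ large and then $c$ large. In case (b), fix $H$ and note that $\theta\to0$, while $\mu$ is a nonzero eigenvalue of $\Psi$. In both cases the times $s_j$ lie in the window and the factor exceeds one. By Lemma 1, $S$ is infeasible.

**Step 2: a chain of subspaces.** Suppose $f(S)=d$. Let $\Psi_p=P_{p+m-1}\cdots P_p$. These matrices share their spectrum and satisfy $P_p\Psi_p=\Psi_{p+1}P_p$.

In case (a), let $Y_p^0$ be the spectral subspace of $\Psi_p$ for moduli below $\theta$. In case (b), let $Y_p^0=0$. In both cases $P_pY_p^0\subseteq Y_{p+1}^0$. Define

$$
Y_p^{j+1}=P_p^{-1}\Pi_p(Y_{p+1}^j).
$$

By Lemma 4, $Y_p^0\subseteq Y_p^1$, so the chain increases. It reaches its limit $Y_p$ within $J=mN$ steps.

Lemma 4 also gives $\operatorname{codim}Y_p\le\operatorname{codim}P_p^{-1}Y_{p+1}\le\operatorname{codim}Y_{p+1}$. Going around the cycle shows that all these codimensions are equal. Therefore $Y_p=P_p^{-1}Y_{p+1}$ and, by the strict part of Lemma 4, $\mathcal C_p\subseteq Y_{p+1}$.

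It follows that $Y_1=\Psi^{-1}Y_1$ and $Y_1\supseteq\mathcal R(S)$. Also $Y_1\supseteq\ker Q$. In case (a) this holds by construction. In case (b) it holds because $\ker Q=\ker\Psi^N$ for small $\theta$. Thus $Y_1=\mathbb R^N$, and $Y_p^J=\mathbb R^N$ for all $p$.

**Step 3: sufficiency in case (a).** Within a dwell interval, write $z(t)=e^{at}\tilde z(ct)$, so that $\tilde z$ is a trajectory of $(-L_p,B)$. Choose a basis adapted to the chain $Y_p^j$.

Give zero input to the basis vectors in $Y_p^0$. For a basis vector $b$ that first appears in $Y_p^j$, $j\ge1$, let $(I-P_p)b$ move freely. Steer $P_pb$ into $Y_{p+1}^{j-1}$ by Lemma 2(ii) for $(-L_p,B)$, with $r=0$ and $h=1$.

For $ct\ge1$, the resulting transition matrix is

$$
e^{at}\big(G_p(ct)+e^{-ctL_p}(I-P_p)\big). \tag{9}
$$

Here $G_p(s)=P_p$ on $Y_p^0$, $G_p(s)Y_p^j\subseteq Y_{p+1}^{j-1}$ for $j\ge1$, and $\|G_p(s)\|\le K(1+s)^{N-1}$.

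First omit the second term of (9). After $J$ switches the state lies in $Y^0$, at the cost of a factor at most $Kc^{JN}$. From then on it decays geometrically per cycle, uniformly in $c$. Indeed, a cycle applies $\Psi_p|_{Y_p^0}$, whose spectral radius is below $\theta$, times a scalar at most $1/\theta$. So for some $k=O(\ln c)$, every product over $k$ cycles has norm at most $1/4$.

For large $c$, each factor, with or without the second term, has norm at most $c^N$. The second term has norm at most $e^{-\eta c}$ for a fixed $\eta>0$. Restoring it changes the product by at most $km\,c^{Nkm}e^{-\eta c}$, which tends to zero. Hence every block of $k$ cycles contracts by $1/2$, and Lemma 1 applies.

**Step 4: sufficiency in case (b).** Put

$$
w_+=a\max_p\tau_p^+,\quad w_-=(a-c\lambda)\min_p\tau_p^-,\quad\delta=(w_+-w_-)/J,\quad\gamma=w_+-\delta .
$$

The hypothesis gives $(J-1)w_++w_-<0$, that is, $\gamma<0$. We have $E_{p,a}=P_p$ and $w_p(a)\le w_+$, while $w_p(r)\le w_-$ for $r\ne a$.

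Let $V_p(\ell)=Y_p^{\lfloor\ell/\delta\rfloor}$ for $\ell\ge0$, and $V_p(\ell)=0$ otherwise. Take $x\in V_p(\ell)$ with $\ell\ge\delta$. The condition defining $\mathcal T_\gamma V$ holds for $r=a$ by the definition of the chain. It holds for $r\ne a$ because $\ell+\gamma-w_-\ge J\delta$, and at that level $V$ is the whole space. By Lemma 3(i), $\chi\le\gamma<0$. Corollary 1 completes the proof. ∎

**Remark 2.** In case (a), the minimum depends on the windows only through the maximal cycle length $\sum_p\tau_p^+$. It is a nondecreasing staircase that can jump only when $\theta$ crosses the modulus of an eigenvalue of $\Psi$. The required coupling does depend on the individual windows.

### C. The Leader Selection Algorithm

**Algorithm 1** (leader selection for a cyclic order).

1. Compute $P_1,\dots,P_m$, $\Psi$, $d$ and the subspaces $\mathcal R(\{i\})$. Set $S=\varnothing$.
2. While $f(S)<d$, add an agent $i$ that maximizes $f(S\cup\{i\})$.
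3. Return $S$.

For rational weights, all the matrices and subspaces in line 1 are rational. Suppose we are given a rational number that separates the moduli of the eigenvalues of $\Psi$ as $\theta$ does. Evaluating (7) then amounts to counting the roots of a rational polynomial outside a circle, and the algorithm runs in polynomial time.

**Theorem 3.** *Under the assumptions of Theorem 2(a) or 2(b), Algorithm 1 returns a feasible set with*

$$
|S|\le(1+\ln d)\,k^*\le(1+\ln N)\,k^* .
$$

*Unless P = NP, there is $\kappa>0$ such that no polynomial-time algorithm achieves the ratio $\kappa\ln N$ for all large $N$. This holds even for two directed topologies with unit weights, $\theta=1/4$, and coupling as in Theorem 2(a).*

*Proof.* The upper bound follows from Theorem 2 and Wolsey's theorem. The lower bound is proved in Appendix C. ∎

In undirected networks, the followers need not be measured.

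**Proposition 1.** *Suppose every $L_p$ is symmetric and $p\to q$ is allowed whenever $q\to p$ is. If a sampled linear law makes (3) uniformly exponentially stable, then tracking is achieved by a law that uses only the model, the past of $\sigma$ and the pooled errors of the leaders.*

*Proof.* By the proof of Lemma 1, it suffices to treat (3) with the measurement $B^\top z$. Choose a block length $J$ such that the given law contracts by $1/2$ over any $J$ dwell intervals. For one block, let $\Phi$ be the uncontrolled transition matrix. Let $\mathcal N$ be the subspace of states whose free motion vanishes at the leaders throughout the block.

Take $x\in\mathcal N$. The reversed block is admissible. For any trajectory $\xi$ along it, symmetry and differentiation give $x^\top\xi(\mathrm{end})=(\Phi x)^\top\xi(0)$. Choose $\xi(0)=\Phi x$ and the stabilizing input. This yields $|\Phi x|\le|x|/2$.

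Run a copy $\hat z$ of (3) under the given law, and apply the same input to the network. The difference $\tilde z=z-\hat z$ moves freely. The measurements over a block determine the component $\tilde z'$ of its initial value orthogonal to $\mathcal N$. At the end of the block, add $\Phi\tilde z'$ to $\hat z$. Then

$$
|\tilde z_{\rm new}|\le|\tilde z|/2,\qquad|\hat z_{\rm new}|\le|\hat z|/2+\|\Phi\|\,|\tilde z| .
$$

Since $\|\Phi\|$ is bounded over blocks, both decay exponentially. ∎

## V. EXAMPLES

### A. Cases Statement

Place $N$ agents on a ring, with $N$ divisible by $12$ and $c=1$. Topology 1 has the undirected unit links $\{1,2\},\{3,4\},\dots$. Topology 2 has the links $\{2,3\},\dots,\{N,1\}$. Both windows are $[T\alpha,T\beta]$ with $0<\alpha<\beta$.

For $a>0$, making one topology stabilizable on its own takes $N/2$ leaders, one per link.

### B. The Minimum Number of Leaders

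**Proposition 2.** *For each $a$ in the ranges below and all sufficiently large $T$,*

$$
k^*=\begin{cases}1,&0<a<2\alpha/(\alpha+\beta),\\ N/4,&2\alpha/(\alpha+\beta)<a<2,\\ N/3,&a>2.\end{cases}
$$

*Proof.* Let $q$ denote the topology other than $p$. Let $\pi_p$ be the permutation matrix that swaps the ends of each link of topology $p$. Then $L_p=I-\pi_p$, $P_p=(I+\pi_p)/2$ and $\mathcal C_p=\operatorname{im}B+\pi_p\operatorname{im}B$.

The eigenvalues of $\mathcal A_p$ are $a$ and $a-2$. For $a<2$, their weights are $w_+=a\beta T$ and $w_-=(a-2)\alpha T$. The first range of $a$ is the one where $w_++w_-<0$.

We use the following fact.

> (F) If $W\supseteq\operatorname{im}B$, every eigenvector $v$ of $L_p$ in $W+\mathcal C_p$ lies in $\Pi_p(W)$.

To see this, let $L_pv=\lambda v$ and take $v'\in W$ with $v-v'\in\mathcal C_p$. Then $(L_p-\lambda I)v'\in\mathcal C_p=\operatorname{im}B+(L_p-\lambda I)\operatorname{im}B$. So $(L_p-\lambda I)(v'-b)\in\operatorname{im}B$ for some $b\in\operatorname{im}B$. The line through $v'-b$ is therefore contained in $\mathcal V_p(W)$.

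**Lower bounds.** Without leaders, the consensus direction grows. If $a<2$ and the agents $i-1,\dots,i+2$ are followers, Corollary 2 with $y=\mathbf e_i+\mathbf e_{i+1}$ gives $\chi\ge(w_++w_-)/2$. This is positive in the second range. If $a>2$ and $i-1,i,i+1$ are followers, then $y=\mathbf e_i$ gives $\chi>0$.

**Third range.** Take $S=\{3,6,\dots,N\}$. Then $\mathcal C_1+\mathcal C_2=\mathbb R^N$. By (F), $D_p^2=\Pi_p(\mathcal C_q)=\mathbb R^N$. Step 4 of the proof of Theorem 1 gives tracking in finite time.

**Second range.** Take $S=\{4,8,\dots,N\}$ and $U_p=\ker P_p+\mathcal C_p$. The subspace $U_q$ consists of the vectors with zero sum on each leaderless link of topology $q$. Each such link has an end joined to a leader in topology $p$. So $U_q+\mathcal C_p=\mathbb R^N$, and (F) gives $\Pi_p(U_q)=\mathbb R^N$. Also $P_pU_p\subseteq\mathcal C_p$.

Let $V_p(\ell)$ be $0$ for $\ell<0$, $U_p$ for $0\le\ell<w_+-w_-$, and $\mathbb R^N$ afterwards. Then $V\subseteq\mathcal T_{w_-}V$, so $\chi\le w_-<0$.

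**First range.** Take $S=\{1\}$ and define increasing chains by

$$
Y_p^0=\mathbb R\mathbf e_1,\qquad Y_p^{j+1}=P_p^{-1}(Y_q^j+\mathcal C_p).
$$

Their limits satisfy $Y_p^\perp=P_p(Y_q^\perp\cap\mathcal C_p^\perp)$. Comparing dimensions gives $Y_q^\perp\subseteq\mathcal C_p^\perp$ and $Y_p^\perp=P_pY_q^\perp$. So $Y_1^\perp+Y_2^\perp$ is invariant under $\pi_1,\pi_2$ and orthogonal to $\mathbf e_1$. These permutations act transitively, so the subspace is zero. Hence both chains reach $\mathbb R^N$.

Put $U_p^j=Y_p^j\cap Y_q^{j+1}$ for $j\ge0$, and $U_p^j=0$ for $j<0$. Let $x\in U_p^j$ with $j\ge1$. Write $P_px=x'+g$ with $x'\in Y_q^{j-1}$ and $g\in\mathcal C_p$. Then $x-x'\in\ker P_p+\mathcal C_p\subseteq Y_p^1$. It follows that $x'\in U_q^{j-1}$ and $x-x'\in U_q^{j+1}$. By (F),

$$
P_pU_p^j\subseteq\Pi_p(U_q^{j-1}),\qquad(I-P_p)U_p^j\subseteq\Pi_p(U_q^{j+1}).
$$

These inclusions also hold for $j=0$, since $U_p^0\subseteq\mathcal C_p$. Set $\delta=(w_+-w_-)/2$ and $V_p(\ell)=U_p^{\lfloor\ell/\delta\rfloor}$. Lemma 3(i) gives $\chi\le(w_++w_-)/2<0$.

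Corollary 1 turns these bounds on $\chi$ into the stated values. ∎

For fixed $0<a<1$, the answer thus changes from one leader to $N/4$ leaders when the ratio $\beta/\alpha$ crosses $(2-a)/a$. By Proposition 1, the single leader needs to measure only its own error.

### C. Conservativeness Analysis

The assumption that windows have positive length cannot be dropped. If the dwell time in the ring is known exactly, one leader suffices for every $a$. Indeed, take an adjoint solution whose first coordinate vanishes identically. If a coordinate vanishes at both ends of a dwell interval, so does the coordinate linked to it in that interval. On a long enough horizon this propagates around the ring, so the periodic system is controllable.

Our results have four limits.

- They do not decide feasibility when $|\chi|\le\Delta$, unless Theorem 2 applies.
- We do not estimate $K_0$, the required time scale, or the coupling threshold in Theorem 2(a). They may be large.
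- For noncyclic switching graphs, Theorem 1 tests a leader set, but we give no approximation guarantee for selecting one.
- The static local gains of [1] form a smaller class of laws and may need more than $k^*$ leaders.

## VI. CONCLUSION

We determined the optimal exponent per switch of a switched linear control system with dwell-time windows, up to a logarithmic term. It shows that eligible slow dwell times are governed by finitely many linear inequalities. For strongly coupled networks of exponentially unstable agents with a cyclic order and noncritical windows, feasibility is exactly a submodular covering condition. Greedy selection then attains the best possible order of approximation unless P = NP. Comparable guarantees for general switching graphs and for static local gains remain open.

## APPENDIX A: PROOF OF LEMMA 2

We omit the index $p$.

(i) Let $\mu=\max_{[0,h]}\operatorname{dist}(z(s),W)$. For a smooth $\varphi$ with compact support in $(0,h)$, put $z_\varphi=\int\varphi(s)z(s)\,ds$. Then $\operatorname{dist}(z_\varphi,W)\le\|\varphi\|_1\mu$. Integration by parts gives $\mathcal Az_\varphi+z_{\varphi'}\in\operatorname{im}B$. With $W_j$ as in Section II-C, (1) yields

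$$
\operatorname{dist}(z_\varphi,W_{j+1})\le K\big(\operatorname{dist}(z_\varphi,W)+\operatorname{dist}(z_{\varphi'},W_j)\big).
$$

By induction, $\operatorname{dist}(z_\varphi,\mathcal V(W))\le K_\varphi\mu$, with $K_\varphi$ independent of the trajectory.

Fix $\varphi$ of integral one and so concentrated near $h/2$ that $G=\int\varphi(s)e^{s\mathcal A}ds$ is invertible. We have $z_\varphi-Gz(0)\in\mathcal C$, and $G$ maps $\Pi(W)$ onto itself. Hence $\operatorname{dist}(z(0),\Pi(W))\le\|G^{-1}\|K_\varphi\mu$.

(ii) By linearity it suffices to treat a basis. Take $v\in\mathcal V(W)$ with $y-v\in\mathcal C$. Choose $F$ such that $\mathcal A+BF$ preserves $\mathcal V(W)$, and let $E'$ be its spectral projection for real part $r$.

The matrices $\mathcal A$ and $\mathcal A+BF$ induce the same map on $\mathbb R^N/\mathcal C$. Hence so do $E_r$ and $E'$. Thus $v'=E'v$ lies in $\mathcal V(W)$, and $y-v'\in\mathcal C$. Add the trajectory $e^{t(\mathcal A+BF)}v'$ to one that steers $y-v'$ to zero in time $h$. The sum has the stated properties. ∎

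## APPENDIX B: PROOF OF LEMMA 3

(i) Take a plan whose cycle means are at most $\gamma$. For a node $v$, let $\ell_v$ be the largest sum of $w-\gamma$ along a walk from $v$, including the empty walk. Then $0\le\ell_v\le mN(\omega+|\gamma|)$. Every arc $v\to v'$ of weight $w$ satisfies

$$
\ell_{v'}\le\ell_v+\gamma-w. \tag{10}
$$

Let $V_p(\ell)$ be the largest $U_p^i$ with $\ell_{(p,i)}\le\ell$, or $0$ if there is none. By (10), $V\subseteq\mathcal T_\gamma V$.

Conversely, refine a bounded $V\subseteq\mathcal T_\gamma V$ to complete flags. Put

$$
\ell_{(p,i)}=\min\{\ell:U_p^i\subseteq V_p(\ell)\},\qquad j_q(p,i,r)=\dim V_q\big(\ell_{(p,i)}+\gamma-w_p(r)\big).
$$

This is a plan that satisfies (10). Summing (10) around any cycle gives $\chi\le\gamma$.

(ii) If $\chi>-\infty$, then $|\chi|\le\omega$. The filtration built in (i) for $\gamma=\chi$ lies in $V^0$ and is the whole space at level $2mN\omega$. Also,

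$$
V(\ell)\subseteq(\mathcal T_\chi^kV)(\ell)\subseteq V^k(\ell+k\chi). \tag{11}
$$

This proves the upper bound on $\phi_k$.

For the lower bound, take a real $\gamma$ with $k\gamma>\phi_k$. Then $V^0\subseteq\mathcal T_\gamma^kV^0$. Let $\omega'=\omega+|\gamma|$. For $0\le j\le k$, let $Z^j$ equal $\mathcal T_\gamma^jV^0$ at levels $\ell\ge-(k-j)\omega'$, and $0$ below.

The operator $\mathcal T_\gamma$ reads levels at most $\omega'$ below its argument, so $Z^{j+1}\subseteq\mathcal T_\gamma Z^j$. Moreover, $Z^0=V^0\subseteq Z^k$. The bounded filtration $Z=Z^0+\cdots+Z^{k-1}$ thus satisfies

$$
Z\subseteq Z^1+\cdots+Z^k\subseteq\mathcal T_\gamma Z .
$$

By (i), $\chi\le\gamma$. Hence $k\chi\le\phi_k$.

If $\chi=-\infty$, take an acyclic plan. By induction on $k$, $U_p^i\subseteq D_p^k$ whenever every walk from $(p,i)$ has fewer than $k$ arcs. So $D_p^k=\mathbb R^N$ for $k\ge mN$. A second induction gives $D_p^k\subseteq V_p^k(\ell)$ for every $\ell$, so $\phi_k=-\infty$ for these $k$.

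(iii) With $V$ as in (11), the filtrations $\mathcal T_\chi^kV$ increase with $k$. At each level they are eventually constant, because dimensions are bounded. Let $V^\infty$ be the limit. Each level of $\mathcal T_\chi V$ depends on finitely many levels of $V$, so $\mathcal T_\chi V^\infty=V^\infty$.

By (11) and $\phi_k\ge k\chi$, for every $k$ some $(\mathcal T_\chi^kV)_p(-1)$ is a proper subspace. Hence some $V_p^\infty(-1)$ is proper. ∎

## APPENDIX C: THE LOWER BOUND IN THEOREM 3

Set cover is NP-hard to approximate within a constant multiple of the logarithm of the instance size [21]. Take an instance in which every element lies in some set. Add repeated singleton sets until the numbers $k_u$ of sets containing the elements $u$ are pairwise distinct. This keeps the size polynomial and does not change the optimum.

Create a root agent $o$, one agent per set, one agent per element $u$, and $k_u$ copy agents for each $u$. All links have unit weight.

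- In topology 1, each element listens to its $k_u$ sets and its $k_u$ copies.
- In topology 2, each set listens to $o$, and each copy listens to its element.

We have $f(S)<d$ exactly when (8) has a solution. Put $\eta=yP_2$. Then (8) is equivalent to

$$
\eta P_1P_2=\mu\eta,\quad y=\eta P_1/\mu,\quad\eta\,\mathcal C_1(S)=0,\quad y\,\mathcal C_2(S)=0,
$$

with $\eta\ne0$ and $|\mu|>\theta$. Such an $\eta$ is supported on the root and the elements. Moreover,

$$
\mathbf e_o^\top P_1P_2=\mathbf e_o^\top,\qquad\mathbf e_u^\top P_1P_2=\tfrac12(\mathbf e_u+\mathbf e_o)^\top .
$$

So the nonzero eigenvalues of $\Psi$ are $1$ and $1/2$, and $\theta=1/4$ is not critical.

Suppose $S$ consists of $o$ and a cover. For a set agent $s$, we have $-L_1\mathbf e_s=\sum_{u\in s}\mathbf e_u$, while $L_1\mathbf e_u=2k_u\mathbf e_u$. The $k_u$ are distinct, so $\mathcal C_1(S)$ contains $\mathbf e_o$ and every $\mathbf e_u$. This forces $\eta=0$, and hence $f(S)=d$.

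Conversely, call an element *touched* if $S$ contains it, one of its copies, or one of its sets. Suppose two elements $u,u'$ are untouched. Take $\eta=(\mathbf e_u-\mathbf e_{u'})^\top$ and $\mu=1/2$. Neither element is reachable from $S$ in topology 1, so $\eta\,\mathcal C_1(S)=0$.

The vector $y=2\eta P_1$ is supported on the sets and copies of $u$ and $u'$. Its entries on the set agents sum to zero. The space $\mathcal C_2(\{i\})$ is spanned by $\mathbf e_i$ and the indicator of the agents that listen to $i$ in topology 2. Hence $y\,\mathcal C_2(S)=0$, and $f(S)<d$.

So a set with $f(S)=d$ leaves at most one element untouched, and it yields a cover of size at most $|S|+1$. An approximation ratio $\rho$ for leader selection therefore gives a cover of size at most $\rho(\mathrm{OPT}+1)+1\le3\rho\,\mathrm{OPT}$. Since $N$ is polynomial in the instance size, the claim follows. ∎
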